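# A dimension barrier for the constant-step Continuous Stochastic Gradient method with empirical weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed and penalized chance-constrained problems can be solved with the Continuous Stochastic Gradient method. At a fixed decision, its empirical integration weights are plain Monte-Carlo weights, so one may hope that a convergent run inherits the dimension-free rate $n^{-1/2}$. We show that this fails for constant step sizes. Let the cost be linear, and let the uncertainty have a bounded density with a lower mass bound on a compact set of dimension $d\ge3$. Consider an interior stationary point at which the problem is smooth and the sampling noise does not vanish. If $d\ge19$ and there are several decision variables, assume also that the Hessian is positive definite and non-resonant. Then, almost surely, the distance of the $n$-th iterate to this point is not $O(n^{-a})$ for any $a>1/\sqrt{2d}$. The same holds for the minimization of a plain expectation, without a condition on the Hessian. For every $d\ge14$ the exponent is sharp: we give a penalty problem on which each order below $1/\sqrt{2d}$ is attained with positive probability.

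## 1 Introduction

We study a sampling method for joint chance-constrained problems with linear cost,

$$\min_{x\in\mathcal X}\ f^\top x\quad\text{s.t.}\quad \mathbb P_{\delta\sim\mu}\big(g_j(x,\delta)\ge0\ \ \forall j=1,\dots,\mathcal J\big)\ge p,$$

where $\mathcal X\subseteq\mathbb R^m$, $p\le1$, and $\mu$ is a continuous distribution on $\Delta\subseteq\mathbb R^d$. Such problems are often replaced by a sample approximation (Luedtke and Ahmed [2008]), or smoothed and treated by stochastic subgradients (Kannan and Luedtke [2021]).

Bernhard et al. [2024] smooth and penalize the constraint. They then apply the Continuous Stochastic Gradient method (CSG) of Pflug et al. [2020] with empirical weights and an eventually constant step size. They also suggest using the integrals that CSG computes along the way in place of a Monte-Carlo feasibility check. In their experiments the two checks agree for 8 and 32 uncertain parameters and differ visibly for 48.

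This raises the question whether CSG with empirical weights can be as accurate as Monte-Carlo sampling, at least on a favorable problem or in a lucky run. If the iterates do not move, all weights equal $1/n$, and the dimension plays no role. Fast convergence therefore looks self-consistent.

We show that it is not. For $d\ge3$ and a constant step size, almost no run converges with an order larger than

$$a_d:=\frac1{\sqrt{2d}}$$

(Theorem 1). For $d=48$ this is about $0.10$. The bound holds on each individual problem with a regular distribution and a smooth, noisy, interior stationary point. Penalty problems with several variables and $d\ge19$ also need a positive definite, non-resonant Hessian. At a nondegenerate minimum with a stable step size, the bound extends to the built-in estimate of the smoothed probability together with its gradient (Corollary 1). For $d\ge14$, we show that $a_d$ cannot be replaced by a smaller number (Theorem 2).

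Convergence of CSG with constant steps was established, without a rate, by Grieshammer et al. [2023a]. Grieshammer et al. [2023b, Claim 4.1] conjecture, with numerical support, an upper bound of order $n^{-1/\max\{2,d\}}$ up to a logarithm. We do not settle that conjecture, but Theorem 2 shows that $n^{-1/d}$ is not a lower bound for all runs. Geiersbach et al. [2026] modify CSG to make it conditionally unbiased. For the modified method on strongly convex problems they prove the rate $n^{-1/2-1/d}$ with harmonic steps and $n^{-1/d}$ with small constant steps. Their minimax lower bound $n^{-1/2-1/d}$ applies to CSG, but it leaves the Monte-Carlo rate possible.

Our proofs view CSG as a noisy oscillator. The connection between averaged gradients and second-order dynamics with vanishing damping is known from Cabot et al. [2009], Gadat and Panloup [2014] and Orvieto et al. [2019]. In CSG, additional damping comes from samples that change their nearest neighbor when the iterate moves.

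Heuristically, the exponent arises as follows. At time $n$, this damping is produced by the old iterates whose error is comparable to the sample spacing $n^{-1/d}$. If the error decays like $n^{-a}$, there are about $D=n^{1/(ad)}$ of them. Damping of strength $D$ against noise of unit size leaves an amplitude $D^{-1/2}$. Fast convergence thus removes the damping that is needed later, and the balance $a=1/(2ad)$ gives $a=a_d$.

Section 2 describes the method, and Section 3 estimates the changes of the weights. Section 4 proves the barrier and Section 5 its sharpness. Section 6 lists what remains open.

## 2 The CSG method for the penalty problem

Let $s(\cdot,\beta)$ be a smoothing function in the sense of Bernhard et al. [2024]. In particular, it is positive, increasing and continuously differentiable, with $s(0,\beta)=1$. With $g=-\sum_j\min\{0,g_j\}^2$, the penalty problem is to minimize

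$$J(x)=f^\top x+\frac\lambda2\max\{0,p-\varphi(x)\}^2,\qquad \varphi(x)=\int_\Delta s(g(x,\delta),\beta)\,\mu(d\delta),$$

over $\mathcal X$. We treat all objectives whose gradient has the form

$$\nabla J(x)=\Gamma(\bar z(x)),\qquad \bar z(x)=\int_\Delta z(x,\delta)\,\mu(d\delta),$$

with a vector-valued integrand $z$. For the penalty problem,

$$z=\big(s\circ g,\ \nabla_x(s\circ g)\big),\qquad \Gamma(u,w)=f-\lambda\max\{0,p-u\}\,w. \tag{1}$$

For a plain expectation, $z$ is the sampled gradient and $\Gamma$ is the identity. All norms $|\cdot|$ are Euclidean.

**Assumption 1.** *The set $\mathcal X$ is compact and convex, $\Delta\subset\mathbb R^d$ is compact with $d\ge3$, and $z$ is Lipschitz on $\mathcal X\times\Delta$. The measure $\mu$ has a bounded density. There is $c_0>0$ with $\mu(B(\delta,\rho))\ge c_0\rho^d$ for all $\delta\in\Delta$ and $0<\rho\le1$.*

The conditions on $\mu$ hold for the uniform distribution on a $d$-dimensional polytope, as in the gas network application.

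Let $\delta_1,\delta_2,\dots$ be independent with law $\mu$, and let $\mathcal F_n=\sigma(\delta_1,\dots,\delta_n)$. Given iterates $x_1,\dots,x_n$, put

$$c_{ik}(x)=|x-x_k|+|\delta_i-\delta_k|.$$

Let $k_n(i,x)$ be the smallest $k\le n$ that minimizes $c_{ik}(x)$, and define

$$Z_n(x)=\sum_{i=1}^n z\big(x_{k_n(i,x)},\delta_{k_n(i,x)}\big).$$

The empirical weight of $(x_k,\delta_k)$ is the fraction of indices $i$ with $k_n(i,x_n)=k$. So CSG with step size $\tau>0$ and a given starting point $x_1$ is

$$\hat z_n=\frac{Z_n(x_n)}n,\qquad x_{n+1}=\mathcal P_{\mathcal X}\big(x_n-\tau\,\Gamma(\hat z_n)\big), \tag{2}$$

where $\mathcal P_{\mathcal X}$ is the projection. Note that $x_n$ is $\mathcal F_{n-1}$-measurable. We translate the stationary point of interest to the origin.

**Assumption 2.** *The origin is an interior point of $\mathcal X$, and $z^*:=\bar z(0)$ satisfies $\Gamma(z^*)=0$. The map $\bar z$ is $C^2$ near $0$, the map $\Gamma$ is $C^3$ near $z^*$, and*

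$$\sigma^2:=\int_\Delta\big|\Gamma'(z^*)(z(0,\delta)-z^*)\big|^2\mu(d\delta)>0 .$$

We write $H=\nabla^2J(0)$.

## 3 Estimates for the empirical weights

Throughout, $N$ is a large power of two, and

$$\ell=\log N,\qquad r=N^{-1/d}.$$

The symbol $\lesssim$ hides constants independent of the iteration indices. We call an event *likely* if its complement has probability $O(\ell^{-2})$. These probabilities are summable over $N$.

For later use, we assume less than independence in this section. Each $\delta_k$ has a uniformly bounded conditional density given $\mathcal F_{k-1}$. If $N/2<k\le N$ and $3\mid k$, its conditional law is $\mu$. The points $x_n\in\mathcal X$ are $\mathcal F_{n-1}$-measurable and satisfy

$$|x_n|\le Kn^{-a},\qquad\text{where } 1/d<a<1/\sqrt d. \tag{3}$$

We will apply the results to the *truncated iterates* $x_n\mathbb 1\{|x_n|\le Kn^{-a}\}$. These agree with the true iterates until (3) first fails.

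Put

$$b=\frac1{ad}\in(a,1),\qquad \bar y=KN^{-a},\qquad \rho_i=\min\{\ell r,\ 3Ki^{-a}\}.$$

Then $\bar y\le\rho_i$ for $i\le2N$. Splitting the sum at $i=N^b$ gives

$$N\rho_i^d\le\ell^d,\qquad \sum_iN\rho_i^d\lesssim\ell^dN^b. \tag{4}$$

Let $\mathcal C_N$ be the event that every point of $\Delta$ is within $\ell r/2$ of some $\delta_k$ with $N/2<k\le N$. A union bound over an $\ell r/4$-net shows that it fails with probability $\lesssim Ne^{-c\ell^d}$ for some $c>0$. So $\mathcal C_N$ is likely. On $\mathcal C_N$, comparison with such a $k$ and with $k=i$ yields

$$\min_{k\le n}c_{ik}(x)\le\rho_i\qquad(N\le n\le2N,\ i\le n,\ |x|\le\bar y). \tag{5}$$

We call $(i,j,k)$ a *switch* if $j=k_n(i,0)\ne k=k_n(i,x)$ for some $n$ and $x$ as in (5).

**Lemma 1.** *The probability that $\mathcal C_N$ holds and $(i,j,k)$ is a switch is at most a constant times*

$$\begin{cases}\bar y\rho_i^{d-1},& i\in\{j,k\},\\ \bar y\rho_i^{2d-1},& i\notin\{j,k\},\ i<\max\{j,k\},\\ \rho_i^{2d},& i>\max\{j,k\}.\end{cases}$$

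*Proof.* A switch forces $|c_{ik}(0)-c_{ij}(0)|\le2\bar y$. By (5), both $\delta_j$ and $\delta_k$ are within $\rho_i$ of $\delta_i$. Condition on all samples before the largest of the three indices. This fixes $x_i$, $x_j$ and $x_k$.

In the first two cases, the last sample must lie in a spherical shell of thickness at most $4\bar y$ and radius at most $\rho_i$. This has probability $\lesssim\bar y\rho_i^{d-1}$. In the second case, the two earlier samples must also be within $\rho_i$ of each other, which gives a further factor $\rho_i^d$. In the third case we use $|\delta_i-\delta_j|\le\rho_i$ and $|\delta_j-\delta_k|\le2\rho_i$. □

The next lemma bounds the variation of $Z_n(x)$ in $x$ and in $n$. Let

$$e_n=Z_n(0)-Z_{n-1}(0)-z(x_n,\delta_n).$$

**Lemma 2.** *For every Lipschitz integrand $z$, it is likely that*

$$\sup_{N\le n\le2N,\ |x|\le\bar y}|Z_n(x)-Z_n(0)|\le\ell^{2d+2}N^{b-a},\qquad \sum_{N<n\le2N}|e_n|\le\ell^{2d+2}N^{b-1/d}.$$

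*Proof.* We work on $\mathcal C_N$. By (5), a switch changes the $i$-th summand of $Z_n$ by $O(\rho_i)$. By Lemma 1, the expected supremum is

$$\lesssim\sum_{i\le2N}\big(N\bar y\rho_i^d+N^2\bar y\rho_i^{2d}+i^2\rho_i^{2d+1}\big). \tag{6}$$

By (4), the first two terms sum to $O(\ell^{2d}N^{b-a})$. Since $b+2/b\ge3$, the third term is $\lesssim i^{2-2/b-a}\le i^{b-a-1}$. It therefore sums to $O(N^{b-a})$.

A contribution to $e_n$ arises only if, for some $i<n$, either $k_n(i,0)=n$ or $k_n(n,0)=i$. Both require $|\delta_n-\delta_i|\le\rho_i$, and both contribute $O(\rho_i)$. So the second quantity has expectation $\lesssim N\sum_i\rho_i^{d+1}\lesssim\ell^{d+1}N^{b-1/d}$. Markov's inequality completes the proof. □

## 4 The barrier

### 4.1 An almost conserved energy

**Assumption 3.** *At least one of the following holds.*

- *A) $d\le18$.*
- *B) $m=1$, or $\Gamma$ is linear.*
- *C) The maps $\bar z$ and $\Gamma$ are $C^\infty$ near $0$ and $z^*$. The matrix $H$ is positive definite, and the square roots of its $m$ eigenvalues are linearly independent over the rationals.*

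The non-resonance condition in C) holds for almost every positive definite matrix.

The restoring force of the oscillator will be

$$F(x,\zeta)=\Gamma(\zeta)+\Gamma'(\zeta)(\bar z(x)-\zeta)=Hx+O(|x|^2+|\zeta-z^*|^2). \tag{7}$$

The expansion holds because $F(x,\zeta)=\Gamma(\bar z(x))+O(|\bar z(x)-\zeta|^2)$. For the penalty problem, $F(\cdot,\zeta)$ need not be a gradient field. We therefore construct an energy by the classical normal form argument for reversible systems (see Moser [1973]). For $v\in\mathbb R^m$, write

$$P=(x,v,\zeta-z^*),\qquad \mathcal L=-v\cdot\nabla_x+F(x,\zeta)\cdot\nabla_v .$$

**Lemma 3.** *Let Assumption 2 and B) or C) hold. For each $q\ge3$ there is a $C^2$ function $I$ near $P=0$ with*

$$I(P)=x^\top Hx+|v|^2+o(|P|^2),\qquad \mathcal LI(P)=O(|P|^q).$$

*Proof.* Under B), $F(\cdot,\zeta)$ is a gradient field. Then $I=|v|^2+2\int_0^1F(tx,\zeta)\cdot x\,dt$ satisfies $\mathcal LI=0$.

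Under C), choose coordinates with $H=\operatorname{diag}(h_j)$, and let $\mathcal L_0=-v\cdot\nabla_x+Hx\cdot\nabla_v$. The variables $w_j=\sqrt{h_j}\,x_j+\mathrm iv_j$ satisfy $\mathcal L_0w_j=\mathrm i\sqrt{h_j}\,w_j$. So the monomials in $w$, $\bar w$ and $\zeta-z^*$ diagonalize $\mathcal L_0$. By non-resonance, the kernel consists of polynomials in the $|w_j|^2$ and $\zeta-z^*$. These are even in $v$.

Since $\mathcal L_0$ reverses parity in $v$, its square is bijective on the homogeneous polynomials of a given degree that are odd in $v$. Each such polynomial is therefore the image under $\mathcal L_0$ of an even one.

Start with $I=x^\top Hx+|v|^2$, for which $\mathcal LI=O(|P|^3)$ by (7). If $I$ is even in $v$ and $\mathcal LI=O(|P|^k)$, the Taylor term of degree $k$ of $\mathcal LI$ is odd in $v$. Adding a suitable even homogeneous polynomial of degree $k$ to $I$ removes this term. Repeat until $k=q$. □

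### 4.2 Upper bound for the convergence order

**Theorem 1.** *Let Assumptions 1–3 hold. For every step size $\tau>0$ and every starting point, the iterates (2) almost surely satisfy*

$$\limsup_{n\to\infty}\ n^a|x_n|=\infty\qquad\text{for all }a>1/\sqrt{2d}.$$

*Proof.* It suffices to fix $K$ and $a$ and to show that (3) holds for all $n$ with probability zero. We may assume $a_d<a<\min\{1/2,1/\sqrt d\}$, and also $a<1/6$ if $d\ge19$. Put $\gamma=b-1/d$. Since $b<\sqrt{2/d}\le1/2+1/d$, we have

$$b<2a,\qquad 0<b-a<\gamma<1/2. \tag{8}$$

All statements below hold almost surely on the event (3), for large $n$. The symbol $\tilde O$ hides powers of $\log n$.

*Step 1: the oscillator.* Lemma 2 and the Borel–Cantelli lemma give

$$Z_n(x_n)-Z_n(0)=\tilde O(n^{b-a}),\qquad \sum_{k\le n}|e_k|=\tilde O(n^\gamma). \tag{9}$$

Let $\zeta_n=Z_n(0)/n$. By (3), (9) and Azuma's inequality for $\sum_k(z(x_k,\delta_k)-\bar z(x_k))$, we have $\zeta_n-z^*=O(n^{-a})$. Define

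$$S_n=n\Gamma(\zeta_n),\qquad \psi_n=n\big(\Gamma(\hat z_n)-\Gamma(\zeta_n)\big)=\tilde O(n^{b-a}).$$

The projection is inactive because $x_{n+1}$ is an interior point. Moreover,

$$\zeta_{n+1}-\zeta_n=\frac{z(x_{n+1},\delta_{n+1})+e_{n+1}-\zeta_n}{n+1}.$$

A Taylor expansion of $\Gamma$ now gives

$$\begin{aligned}x_{n+1}&=x_n-\frac\tau n(S_n+\psi_n),\\ S_{n+1}&=S_n+F(x_{n+1},\zeta_n)+\xi_{n+1}+O(|e_{n+1}|+1/n),\end{aligned} \tag{10}$$

where $\xi_{n+1}=\Gamma'(\zeta_n)(z(x_{n+1},\delta_{n+1})-\bar z(x_{n+1}))$. We set $\xi_{n+1}=0$ when $\zeta_n$ is outside a fixed small neighborhood of $z^*$. Then the $\xi_n$ are bounded martingale differences, and $\mathbb E[|\xi_{n+1}|^2\mid\mathcal F_n]\to\sigma^2$.

*Step 2: the energy tends to zero.* For $n\le k\le n+\lceil\sqrt n\rceil$, the second line of (10), together with (9) and Azuma's inequality, gives

$$|S_k-S_n|\le O(n^{1/2-a})+\tilde O(n^{1/4}+n^\gamma).$$

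Now sum the first line of (10) over this range. The total displacement is $O(n^{-a})$, so $|S_n|$ obeys the same bound. With $\omega_n=\sqrt{\tau/n}$ and $v_n=\omega_nS_n$, we obtain

$$|v_n|\le O(n^{-a})+\tilde O(n^{-1/4}+n^{\gamma-1/2}). \tag{11}$$

Hence $P_n=(x_n,v_n,\zeta_n-z^*)$ tends to zero at a polynomial rate.

We choose $I$ such that

$$\mathcal LI(P_n)=o(n^{-1/2}),\qquad \nabla_xI(P_n)=O(n^{-a}). \tag{12}$$

If $d\le18$, take $I=x^\top Hx+|v|^2$. Then $\mathcal LI(P_n)=O(|v_n|n^{-2a})$, and (12) follows from (11), $a>1/6$ and $\gamma<2a$. If $d\ge19$, then $a<1/6$ and $\gamma<2a$ give $|P_n|=O(n^{-a})$. In this case take $I$ from Lemma 3 with $qa>1/2$.

*Step 3: the energy increases.* By (10) and Step 2,

$$\begin{aligned}x_{n+1}-x_n&=-\omega_nv_n-\omega_n^2\psi_n=o(n^{-1/2}),\\ v_{n+1}-v_n&=\omega_n\big(F(x_n,\zeta_n)+\xi_{n+1}\big)+O(\omega_n|e_{n+1}|)+o(1/n),\\ \zeta_{n+1}-\zeta_n&=O\big((1+|e_{n+1}|)/n\big)=o(n^{-1/2}).\end{aligned}$$

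Expand $I(P_{n+1})-I(P_n)$ to second order. The first-order term is

$$\omega_n\mathcal LI-\omega_n^2\,\psi_n\cdot\nabla_xI+\omega_n\nabla_vI\cdot\xi_{n+1}+O(\omega_n|e_{n+1}|)+o(1/n),$$

with derivatives evaluated at $P_n$. The first summand is $o(1/n)$ by (12). The second summand is the damping. It is $\tilde O(n^{b-2a-1})=o(1/n)$ by (8).

The Hessian of $I$ tends to $\operatorname{diag}(2H,2\,\mathrm{Id},0)$. So the second-order term is at least $\frac12|v_{n+1}-v_n|^2-o(1/n)$. Altogether,

$$I(P_{n+1})-I(P_n)\ge\frac{\tau|\xi_{n+1}|^2}{2n}+\omega_n\nabla_vI(P_n)\cdot\xi_{n+1}-O(\omega_n|e_{n+1}|)-o(1/n).$$

Sum over $N\le n<2N$ and let $N\to\infty$. The left side tends to zero. The terms with $e_{n+1}$ sum to $\tilde O(N^{\gamma-1/2})\to0$. Since $\sum_n\omega_n^2|\nabla_vI(P_n)|^2<\infty$, the martingale series converges, so its block sums tend to zero. Likewise,

$$\sum_n\frac{|\xi_{n+1}|^2-\mathbb E[|\xi_{n+1}|^2\mid\mathcal F_n]}{n}$$

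converges. We obtain $0\ge\frac12\tau\sigma^2\log2$, a contradiction. □

### 4.3 Consequences for chance constraints

For the penalty problem, the noise condition follows from a mild feasibility condition.

**Corollary 1.** *Consider (1) with $f\ne0$ under Assumptions 1 and 3. Let $0$ be an interior stationary point of $J$ near which $\varphi$ is $C^3$. Assume that $g_j(0,\delta)\ge0$ holds for all $j$ with positive probability. Then the conclusion of Theorem 1 holds.*

*Suppose in addition that $H$ is positive definite and $\tau\|H\|<2$. Then, almost surely on $\{x_n\to0\}$,*

$$\limsup_{n\to\infty}\ n^a\,\big|\hat z_n-(\varphi(x_n),\nabla\varphi(x_n))\big|=\infty\qquad\text{for all }a>1/\sqrt{2d}.$$

*Proof.* Stationarity and $f\ne0$ give $\varphi(0)<p$ and $\nabla\varphi(0)\ne0$. So $\Gamma$ is a polynomial near $z^*$. If $\delta$ satisfies all constraints at $0$, then $z(0,\delta)=(1,0)$, and

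$$\Gamma'(z^*)(z(0,\delta)-z^*)=\lambda\big(1+p-2\varphi(0)\big)\nabla\varphi(0)\ne0 .$$

Thus Assumption 2 holds.

Under the additional hypotheses, $x\mapsto x-\tau\nabla J(x)$ is a contraction near $0$. If $x_n\to0$ and $\hat z_n-\bar z(x_n)=O(n^{-a})$, then eventually $|x_{n+1}|\le\vartheta|x_n|+O(n^{-a})$ with $\vartheta<1$. This gives $x_n=O(n^{-a})$, which has probability zero. □

**Remark 1.** Bernhard et al. [2024] shorten the step when $|\Gamma(\hat z_n)|$ exceeds a fixed multiple of $|f|$. Theorem 1 also holds with this rule if $f\neq0$: Step 1 gives $\hat z_n\to z^*$ without using the recursion, so the rule is eventually inactive. A nonlinear cost fits our setting if its gradient is averaged as a component of $z$. It does not fit if its gradient is evaluated exactly at $x_n$.

## 5 Sharpness of the exponent

**Example 1.** Let $\Delta$ consist of three unit cubes $\Delta_{-1},\Delta_0,\Delta_1\subset\mathbb R^d$ at mutual distances larger than $5$. Let $\mu$ be uniform, and let $\xi(\delta)\in\{-1,0,1\}$ be the label of the cube containing $\delta$. Take

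$$\mathcal X=[-1,4],\quad f=1,\quad g_1(x,\delta)=x+\xi(\delta)-3,\quad p=\tfrac23,\quad\lambda=36,\quad\beta=\tau=1.$$

Choose a $C^\infty$ smoothing function with $s(y,1)=1-\sqrt{-y}/6$ on $[-25,-1]$. For $|x|\le1$ we get $s\circ g=\frac12+\frac16(x+\xi)$. Hence $J'(x)=\min\{x,1\}$ on $\mathcal X$, the unique minimizer is $0$, and Assumptions 1–3 hold.

**Theorem 2.** *Let $d\ge14$ and $x_1\in[-1,1]$. In Example 1, for every $\alpha<1/\sqrt{2d}$, the event $x_n=O(n^{-\alpha})$ has positive probability.*

We first steer a finite initial part of the run onto the critical decay. Then we show that the unsteered run stays close to this decay forever.

Write $\xi_i=\xi(\delta_i)$. No sample is assigned to a different cube, because $c_{ii}\le5$. Put

$$Y_n(x)=\sum_{i\le n}x_{k_n(i,x)},\qquad S_n=Y_n(0)+\sum_{i\le n}\xi_i,\qquad\psi_n=Y_n(x_n)-Y_n(0).$$

As long as the iterates lie in $[-1,1]$, the search direction is $\min\{1,(S_n+\psi_n)/n\}$. In all inductions below, the current iterate and this direction are $o(1)$. So (2) reads

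$$x_{n+1}=x_n-\frac{S_n+\psi_n}n,\qquad S_{n+1}=S_n+x_{n+1}+\xi_{n+1}+e_{n+1}, \tag{13}$$

where $e_n$ now belongs to the integrand $z(x,\delta)=x$. Let $v_n=S_n/\sqrt n$ and $R_n=|(x_n,v_n)|$.

If $x_j<x_k$, then $c_{ij}(x)-c_{ik}(x)$ is nondecreasing in $x$. Therefore every summand of $Y_n$ is nondecreasing, and $x_n\psi_n\ge0$.

From now on,

$$a=a_d,\qquad b=2a=\frac1{ad},\qquad \gamma=b-\frac1d .$$

The condition $d\ge14$ gives $a<1/4$ and $a+\gamma<1/2$. Put

$$\kappa=\tfrac12\min\{\tfrac14-a,\ \tfrac12-a-\gamma\},\qquad\gamma'=\gamma+\kappa/2,$$

so that $n^{\gamma'-1/2}=o(n^{-a-\kappa})$.

Choose $\eta>0$ small in terms of $d$, and then $\varepsilon>0$ arbitrarily small in terms of $\eta$. We use Section 3 with $K=4$ and the exponent $a'=a/(1+\varepsilon)$. The constants in exponents $O(\varepsilon)$ depend only on $d$. Finally, choose powers of two $n_1$ and $n_0$, with $n_1$ large and $n_0^{b-\eta}\ge8n_1$. All $o(\cdot)$ terms are uniformly small for large $n_1$.

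We call $[N,2N]$ a *block*. A *stretch* is a set of between $10\sqrt N$ and $20\sqrt N$ consecutive indices in the block. Let $\theta_N=1+\varepsilon-\ell^{-1/2}$. Each block will receive a scale $y_N$. The block is *regular* if the following hold, with a constant $C_1=C_1(d)\ge1$ fixed at the end.

- **(R1)** $N^{-a\theta_N}\le y_N\le N^{-a/\theta_N}$ and $y_N\ge y_{N/2}/2$.
- **(R2)** $|x_n|\le y_N$ on the block, and $\sum_{N\le n<2N}|x_n|\ge\ell^{-C_1}Ny_N$.
- **(R3)** On each stretch, $x_n$ is within $N^{-a-\kappa}$ of a sinusoid in $n$ with angular frequency in $[(2N)^{-1/2},N^{-1/2}]$.

A stretch contains between one and four periods of this sinusoid.

### 5.1 Steering the initial part

We change the law of the first $n_0$ samples and call the resulting measure $\mathbb Q$.

- For $n\le n_1$, draw $\delta_n$ uniformly from $\Delta_0$. If $x_1\ne0$, additionally restrict $\delta_2$ to $|\delta_2-\delta_1|<|x_1|$. Then $x_n=0$ for $2\le n\le n_1$.
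- For $n_1<n\le n_0$ with $3\nmid n$, choose the label $\xi_n$ as a function of the past, and draw $\delta_n$ uniformly from that cube.
- Draw all other samples from $\mu$.

The measure $\mathbb Q$ is absolutely continuous with respect to the original law. It satisfies the hypotheses of Section 3 for $N\ge2n_1$. For $N<n_0$ we set $y_N=2N^{-a}$.

**Lemma 4.** *The labels can be chosen so that the following holds with $\mathbb Q$-probability $1-o(1)$. We have $|x_n|\le2n^{-a}$ for $n\le n_0$, the blocks with $4n_1\le N<n_0$ are regular, and $R_{n_0}\lesssim n_0^{-a}$.*

*Proof.* Consider the truncated iterates, with $N\le n\le2N$ and $|x|\le\bar y$. If $k=k_n(i,x)\ne i$, then $c_{ik}(x)\le c_{ii}(x)$. So both $|\delta_i-\delta_k|$ and $|x_i-x_k|$ are $O(i^{-a'})$. The expected supremum of $|Y_n(x)-\sum_{i\le n}x_i|$ is therefore

$$\lesssim\sum_ii^{-a'}\min\{1,Ni^{-a'd}\}\le N^{\gamma+O(\varepsilon)}.$$

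By Markov's inequality, with probability $1-o(1)$,

$$\Big|Y_n(x)-\sum_{i\le n}x_i\Big|\le n^{\gamma'}\qquad(n\ge n_1,\ |x|\le4n^{-a'}). \tag{14}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define

$$x_n^\circ=\chi(n/n_1)\,n^{-a}\cos(2\sqrt n),\qquad w_n=x_n-x_n^\circ,$$

$$t_n=\sqrt n\,w_n-n(x_{n+1}^\circ-x_n^\circ),\qquad E_n=\sum_{i\le n}(x_i+\xi_i)-t_n .$$

At each controlled step choose $\xi_{n+1}=-\operatorname{sign}E_n$. By (13) and (14),

$$w_{n+1}=(1-n^{-1/2})w_n-\frac{E_n+u_n}n,\qquad E_{n+1}=E_n+\xi_{n+1}+(x_{n+1}-t_{n+1}+t_n),$$

with $|u_n|\le n^{\gamma'}$.

We show by induction that $|w_n|\le8n^{\gamma'-1/2}$ and $|E_n|\le2.2$. In particular, truncation is inactive. Initially $w_{n_1}=0$ and $|E_{n_1}|\le1$. The first recursion preserves the bound on $w_n$ and gives $|w_{n+1}-w_n|\lesssim n^{\gamma'-1}$. Hence the bracket in the second recursion is $O(n^{-a})$, and at most $0.1$ in modulus. An uncontrolled step raises a bound of $1.1$ on $|E_n|$ to $2.2$. The next two controlled steps lower it to $1.3$ and then to $1.1$. This closes the induction.

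Thus $x_n=x_n^\circ+o(n^{-a-\kappa})$, which gives the bound on $x_n$ and (R1)–(R3). Finally, (14) gives $S_{n_0}=t_{n_0}+O(n_0^{\gamma'})=O(n_0^{1/2-a})$. □

### 5.2 The scale of the next block

For $N\ge n_0$, let $M$ be the power of two in $[N^{b+\eta},2N^{b+\eta})$. Define

$$\nu(\rho)=\sum_{i<M}|x_i|^d\,\mathbb 1\{|x_i|\le\rho\},\qquad D_N=N\nu(r),\qquad y_N=\ell^{C_0}D_N^{-1/2}.$$

The constant $C_0=C_0(d)\ge1$ is fixed at the end. We say that the run is *regular before $N$* if the conclusion of Lemma 4 holds and all blocks $[N',2N']$ with $4n_1\le N'<N$ are regular. Since $ad=1/b>2$, we have

$$N\sum_{i\ge M/4}i^{-a'd}\le N^{b-\eta}. \tag{15}$$

**Lemma 5.** *If the run is regular before $N\ge n_0$, then (R1) holds for $N$, and*

$$D_N=N^{b+O(\varepsilon)},\qquad \ell^{-C}D_N\le N\nu(r/\ell)\le N\nu(2\ell r)\le\ell^CD_N. \tag{16}$$

*Here $C$ depends on $d$ but not on $C_0$ or $C_1$. Moreover, $R_{n_0}\le y_{n_0}/2$.*

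*Proof.* For $i<M$ we have $|x_i|\le2i^{-a/\theta_M}$. Hence

$$D_N\le\sum_{i<M}\min\{1,N|x_i|^d\}\lesssim N^{b\theta_M}.$$

For $N=n_0$ we may replace $\theta_M$ by $1$. This gives $y_{n_0}\gtrsim\ell^{C_0}n_0^{-a}$, and so $R_{n_0}\le y_{n_0}/2$ and $y_{n_0}\ge y_{n_0/2}/2$.

Let $N_*$ be the smallest power of two with $N_*\ge N^{b-\eta}$. Since $r=N^{-ab}$, condition (R1) gives $y_{N_*}>r>y_{M/2}$. The scales drop by at most a factor two per block. So some $N'\le M/2$ has $r/2\le y_{N'}\le r$, and (R1) forces $N'\ge N^{b/\theta_M}$. Applying (R2) and Jensen's inequality to this block yields

$$D_N\gtrsim\ell^{-dC_1}N^{b/\theta_M}.$$

As $M\le\sqrt N$, we have $(\theta_N-\theta_M)\ell\gtrsim\sqrt\ell$. Passing from $\theta_M$ to $\theta_N$ therefore absorbs every fixed power of $\ell$. This proves the first part of (R1) and of (16). For $N>n_0$, (15) gives

$$D_N\le2D_{N/2}+O(N^{b-\eta})\le4D_{N/2},$$

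which proves the second part of (R1).

It remains to compare $\nu$ at nearby radii. Let $r/\ell\le\rho\le2\ell r$. Cut each block with $N_*\le N'<M$ into stretches. On such a stretch, both the error in (R3) and one step of the sinusoid are $o(\rho)$, because $N_*^{-a-\kappa}\le rN^{-\eta}$. Let $A$ be the amplitude of the sinusoid.

- If $A\le\rho/2$, the stretch contributes equally to $\nu(\rho)$ and $\nu(2\rho)$.
- If $A>\rho/2$, it has $\lesssim\sqrt{N'}\rho/A$ indices with $|x_i|\le2\rho$. It also has $\gtrsim\sqrt{N'}\rho/A$ indices with $\rho/10\le|x_i|\le\rho$.

Thus $\nu(2\rho)\lesssim\nu(\rho)+N_*\rho^d$, with a constant depending only on $d$. Iterate this $O(\log\ell)$ times. The additive terms are negligible, since $NN_*\rho^d\lesssim\ell^dN^{b-\eta}$. This proves (16). □

### 5.3 Two-sided bounds for the damping

Write $D=D_N$, $y=y_N$ and $h=y/16$. By (16), $y=N^{-a+O(\varepsilon)}$ and $Dy=N^{a+O(\varepsilon)}$.

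**Lemma 6.** *Outside an event of $\mathbb Q$-probability $O(\ell^{-2})$, regularity before $N$ implies the following for the truncated iterates. There is a sign $\varsigma\in\{-1,1\}$ such that, for all $N\le n\le2N$,*

$$\sup_{|x|\le y}|Y_n(x)-Y_n(0)|\le\ell^{C+2}Dy,\qquad |Y_n(\varsigma h)-Y_n(0)|\ge\ell^{-C-1}Dy .$$

*Proof.* We may assume that $\mathcal C_N$ holds and that $\delta_1,\dots,\delta_M$ have mutual distances larger than $4\ell r$. The latter fails with probability $\lesssim M^2\ell^d/N$, which is polynomially small because $b+\eta<1/2$. The quantities $D$ and $y$ and the event (16) are $\mathcal F_M$-measurable. All conditional estimates below are made on the event (16).

*Upper bound.* We sum $|x_j-x_k|$ over three types of switches.

(i) Let $i\ge M$. The part of (6) with $i\ge M$ is at most $N^{a-\eta+O(\varepsilon)}$, by (15) and $a'(2d+1)>3$.

(ii) Let $i<M$ and $i\notin\{j,k\}$. By separation, $j,k>M$. Lemma 1 bounds the expected sum by a constant times

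$$M\bar y(\ell r)^{2d-1}\sum_{j,k\le2N}(j^{-a'}+k^{-a'})\le N^{1/d+\eta+O(\varepsilon)}.$$

Since $a>1/d$, it is likely that types (i) and (ii) together contribute $o(Dy)$.

(iii) Let $i<M$ and $\{j,k\}=\{i,i'\}$. By separation, $i'>M$. If the switch occurs at some $|x|\le y$, then $|x_i|\le2\ell r$ and $\big|c_{ii'}(0)-|x_i|\big|\le2y$. The switch has size $\lesssim|x_i|+y$. By the shell argument of Lemma 1, its probability given $\mathcal F_M$ is $\lesssim y(|x_i|+y)^{d-1}$. As $NMy^d\le1$, the conditional expectation of the sum is

$$\lesssim Ny\big(\nu(2\ell r)+My^d\big)\lesssim\ell^CDy .$$

Markov's inequality gives the upper bound.

*Lower bound.* Let $\mathcal M=\{i<M:4y\le|x_i|\le r/\ell\}$. For $i\in\mathcal M$ define

$$U_i=\{\delta\in\Delta:\ |x_i|-h\le|\delta-\delta_i|\le|x_i|-h/2\}.$$

These sets are disjoint, and $\mu(U_i)$ is comparable to $h|x_i|^{d-1}$. By (16) and $NMy^d\le1$,

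$$W_0:=Nh\sum_{i\in\mathcal M}|x_i|^d\gtrsim\ell^{-C}Dy .$$

Call $k$ *good* if $N/2<k<N$, $3\mid k$ and $|x_k|\le h/4$. This property is known before $\delta_k$ is drawn. Conditions (R2) and (R3) for the previous block, together with $y_{N/2}\le2y$, give $\gtrsim N$ good indices. Consider

$$W=\sum_{k\text{ good}}\ \sum_{i\in\mathcal M}|x_i|\,\mathbb 1\{\delta_k\in U_i\}.$$

On a regular run, the conditional means of its increments sum to $\gtrsim W_0$. Given $\mathcal F_M$, its martingale part has variance $\lesssim rW_0$. Chebyshev's inequality gives $W\gtrsim W_0$ outside an event of probability $O(\ell^{-2})$.

Discard a pair $(i,k)$ if another sample with index in $(M,2N]$ lies within $2r/\ell$ of $\delta_i$. The discarded weight has conditional expectation $\lesssim W_0N(r/\ell)^d=W_0\ell^{-d}$. It is therefore likely to be $o(W_0)$.

For a remaining pair and $|x|\le h$, only $i$ and $k$ can equal $k_n(i,x)$. At $x=0$ we have

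$$c_{ik}\le|x_i|-h/4<c_{ii}.$$

At $x=h\operatorname{sign}x_i$ we have

$$c_{ii}=|x_i|-h<c_{ik}.$$

So the $i$-th summand of $Y_n$ changes by at least $|x_i|/2$ between these two points. One sign $\varsigma$ of $x_i$ carries at least half of the remaining weight. Since all summands of $Y_n$ are nondecreasing, no cancellation occurs, and the lower bound follows. □

### 5.4 Propagating regularity

*Proof of Theorem 2.* Fix $C_0=(C+6)/2$ and $C_1=C+3+2C_0$. Suppose that the run is regular before $N\ge n_0$ and that $R_N\le y/2$. We show that, outside an event of probability $O(\ell^{-2})$, the block $[N,2N]$ is regular and $R_{2N}\le y/4$. Lemma 5 then gives $R_{2N}\le y_{2N}/2$, so the induction continues.

Let $n^*$ be the first index in the block with $R_n>y$, or $2N$ if there is none. By Lemmas 2 and 6, we may assume that, before $n^*$,

$$|\psi_n|\le\ell^{C+2}Dy\le N^{\gamma'},\qquad\sum_{N<n\le n^*}|e_n|\le N^{\gamma'}=o(y\sqrt N). \tag{17}$$

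Inductively, each step up to $n^*$ moves $x_n$ by $O(y/\sqrt N)$, so truncation is inactive. From (13),

$$x_{n+1}=x_n-\frac{v_n}{\sqrt n}-\frac{\psi_n}n,\qquad v_{n+1}=v_n+\frac{x_n+\xi_{n+1}+e_{n+1}}{\sqrt n}+O(y/N). \tag{18}$$

The labels in (18) are independent and centered.

*Rotation.* Fix $n$ and compare (18) with the rotation by the angle $n^{-1/2}$ over $j\le20\sqrt N$ steps, where $n+j\le n^*$. Each step has a discretization error $O(y/N)$. By (17), the terms $\psi$ and $e$ contribute $O(N^{\gamma'-1/2})$ in total. By Azuma's inequality, it is likely that the rotated labels contribute $O(\ell N^{-1/4})$, simultaneously for all $n$ and $j$. Hence

$$(x_{n+j},v_{n+j})=\operatorname{Rot}(j/\sqrt n)\,(x_n,v_n)+o(N^{-a-\kappa}). \tag{19}$$

This gives (R3) up to $n^*$. It also shows that $R$ changes by $o(y)$ in at most $20\sqrt N$ steps.

*Energy.* Squaring (18) yields

$$R_{n+1}^2-R_n^2=\frac{\xi_{n+1}^2-2x_n\psi_n+o(1)}n+\frac{2v_n\xi_{n+1}}{\sqrt n}+O\Big(\frac{y|e_{n+1}|}{\sqrt N}\Big). \tag{20}$$

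By (17), the last terms sum to $o(y^2)$. Apply Azuma's inequality to the martingale stopped at $n^*$. It is then likely that the martingale terms sum to at most $2\ell y\sqrt t$ in modulus on every interval of length $tN$.

Suppose that $R_n\ge y/8$ for $n'\le n<n''$, where $n''\le n^*$ and $n''-n'=tN\ge20\sqrt N$. Cut this interval into stretches. By (19), a fixed fraction of its indices satisfies $\varsigma x_n\ge h$. At these indices, Lemma 6 and monotonicity give

$$x_n\psi_n\ge h\,\ell^{-C-1}Dy=\ell^5/16 .$$

At all other indices $x_n\psi_n\ge0$. So (20) implies

$$R_{n''}^2-R_{n'}^2\le-2\ell^4t+2\ell y\sqrt t+o(y^2)\le-\ell^4t+o(y^2). \tag{21}$$

By (19) and (21), $R$ increases by at most $o(y)$ over any interval on which it stays above $y/8$. Since $R_N\le y/2$, it never exceeds $y$, and $n^*=2N$. Taking $t=1$ in (21) shows that $R$ falls below $y/8$ somewhere in the block. Afterwards it stays below $y/8+o(y)$. Thus $R_{2N}\le y/4$.

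*Average size.* It is likely that $\sum_{N\le n<2N}\xi_{n+1}^2/n\ge1/3$, since the mean tends to $\frac23\log2$. Summing (20) over the block gives $\sum_nx_n\psi_n\gtrsim N$. By (17), $|\psi_n|\le\ell^{C+2+2C_0}/y$. Therefore $\sum_n|x_n|\ge\ell^{-C_1}Ny$, which proves (R2).

This completes the induction step. Lemmas 4 and 5 start the induction, and the exceptional probabilities sum to $o(1)$. So $x_n=O(n^{-a/(1+\varepsilon)})$ has positive probability under $\mathbb Q$. By absolute continuity, it has positive probability under the original law. As $\varepsilon$ can be arbitrarily small, the theorem follows. □

On these runs, $\hat z_n-\bar z(x_n)=(-x_{n+1}/6,\,0)$. So the built-in estimate attains the same orders as the iterates.

## 6 Conclusion

Empirical weights reduce to Monte-Carlo weights at a fixed decision, but their accuracy does not survive the coupling with a constant-step iteration. Under Assumptions 1–3, the convergence order is almost surely at most $1/\sqrt{2d}$, which is below $1/2$ for all $d\ge3$. For $d\ge14$, this number is exactly the supremum of the orders attainable with positive probability in this class of problems. The results are asymptotic and do not quantify the error after a fixed number of iterations.

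Several questions remain open. We have not proved sharpness for $3\le d\le13$, nor the barrier for resonant Hessians in penalty problems with $d\ge19$. Theorem 2 concerns an event of positive probability and does not determine the order of a typical run. Finally, Corollary 1 bounds the joint error of the estimated probability and its gradient, and we do not know whether the bound always holds for the probability alone.
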